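# A Metropolis–Hastings algorithm for semialgebraic targets with a convergence rate depending only on dimension and degree

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider probability densities on $\mathbf R^d$ proportional to $ge^{-V}$, where $g\ge0$ and $V$ are explicitly given semialgebraic functions. Nothing further is assumed about tails, symmetry, convexity or modes. We build a candidate distribution from complex critical values of a defining polynomial. We prove that it dominates the target, extended by one auxiliary variable, up to a constant depending only on the dimension and the degree. The resulting Metropolis–Hastings algorithm is uniformly ergodic at a rate that does not depend on the coefficients of the target. With multiple tries, its acceptance probability tends to 1 uniformly over all targets of a given dimension and degree. The constant is not explicit, and one iteration requires exact algebraic computations of a size exponential in $d$. For larger dimensions we give a blockwise version and compare it with the exact Gibbs sampler.

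**Keywords** Metropolis–Hastings algorithm · Uniform ergodicity · Heavy tails · Semialgebraic function · Period integral

## 1 Introduction

A Metropolis–Hastings algorithm simulates a density $p$ on $\mathbf R^d$ by drawing a candidate and then accepting or rejecting it. Its speed depends on how well the candidates fit $p$. Random-walk and Langevin candidates fit heavy tails badly, and the convergence is then typically only polynomial (Jarner and Roberts 2007). Candidates drawn independently from a density $q$ give uniform ergodicity when $p/q$ is bounded (Mengersen and Tweedie 1996). To find such a $q$ with a good bound, however, one has to know where the mass of $p$ lies.

Kamatani (2009) looked for algorithms that work for heavy-tailed targets without symmetry. He proved polynomial ergodicity of the Langevin algorithm when $\limsup_{|x|\to\infty} x^T\nabla\log p(x)<-d$ and the first two derivatives of $\log p$ vanish at infinity. Under faster decay of these derivatives, he improved the order by a radial transformation. He also observed that a product of Cauchy densities already falls outside his assumptions.

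Radial transformations have since been developed much further. Johnson and Geyer (2012) used them to obtain geometric ergodicity under tail and curvature conditions. Yang et al. (2024), Grazzi et al. (2026) and Brešar and Mijatović (2026) obtained uniform ergodicity by mapping $\mathbf R^d$ to a bounded space. The last of these results covers every positive continuous density with

$$\limsup_{|x|\to\infty}|x|^{d+\beta}p(x)<\infty\quad\text{for some }\beta>0.\tag{1}$$

Two difficulties remain. Condition (1) still compares $p$ with a symmetric density, and it fails for the product of Cauchy densities when $d\ge2$. Moreover, uniform ergodicity for each single target does not control the rate when modes move apart or when the mass collects along a thin curved ridge. The quantitative bounds of Brešar and Mijatović (2026), which are polynomial in $d$, assume log-concavity after the transformation.

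In this paper we remove both difficulties, in each fixed dimension, for the targets

$$p(x)=Z^{-1}g(x)e^{-V(x)},\qquad 0<Z<\infty,\tag{2}$$

where $g:\mathbf R^d\to[0,\infty)$ and $V:\mathbf R^d\to\mathbf R$ are semialgebraic. This class contains all integrable products of normal, Student, Laplace, gamma and beta densities with rational shape parameters, evaluated at rational functions of $x$. We attach a degree $D$ to such a target and construct a Metropolis–Hastings algorithm that uses $N$ candidates per iteration. From almost every starting point, its total variation error after $n$ iterations is at most

$$\left(\frac{C-1}{C+N-1}\right)^n,\qquad C=C(d,D).\tag{3}$$

The bound does not involve the coefficients of $g$ and $V$. For example, in a polynomial regression model with known normal noise and Cauchy priors, it is the same for every data set, sample size and noise level. The price is that $C$ is not explicit and that the cost of an iteration is exponential in $d$.

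In place of one transformation about the origin, we transform one coordinate at a time, about a centre and at a scale read off from the complex zeros of a discriminant. The main task is to show that these zeros locate all the mass of a marginal distribution.

For log-concave densities on the line, an envelope with a universal constant is due to Devroye (1984). For rational densities with positive coefficients, Borinsky et al. (2023) construct envelopes whose constants depend on the coefficients. Our proof uses several known ideas. Lairez et al. (2019) compute volumes of compact semialgebraic sets by treating the volumes of their sections as period integrals. Varchenko (1984) and Khovanskii (1984) bounded the number of zeros of such integrals, and Binyamini et al. (2010) studied them on annuli between clusters of singular points. Clusters of complex roots also govern the integral estimates of Phong et al. (1999).

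Section 2 proves an envelope for the volumes of sections. Section 3 defines the algorithm and proves (3), a central limit theorem and a blockwise version. Section 4 works out some examples.

## 2 Sections of a semialgebraic set and their volumes

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We say that a real polynomial $F$ *cuts out* a set $S$ if $S$ is a union of connected components of $\{F\ne0\}$. Such a set is open. If some variables are fixed, the section of $S$ is cut out by the restriction of $F$. Every semialgebraic set agrees, up to a null set, with a set cut out by the product of the nonzero polynomials that describe it.

Throughout this section $m,D\ge1$, the polynomial $F(z,y)$ on $\mathbf R\times\mathbf R^m$ has degree at most $D$, and $F$ cuts out $S$. We write

$$v(s)=\operatorname{vol}_m\{y;(s,y)\in S\}\in[0,\infty].$$

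Unless stated otherwise, the positive constants $c$ and $\delta$ depend only on $(m,D)$. Their values may change from line to line.

### 2.1 Critical values and the envelope

Put $\nu=2D+2$ and

$$G_{\eta,z}(y)=1+z^\nu+\sum_{j=1}^m y_j^\nu-\eta F(z,y)^2.\tag{4}$$

Deformations of this kind are standard (Canny 1990; Basu et al. 2006). The derivative of (4) in $y_j$ is $\nu y_j^{\nu-1}$ plus terms of total degree at most $\nu-3$ in $(z,y)$. Hence the quotient of $\mathbf C[y]$ by these $m$ derivatives has as a basis the monomials $y^\alpha$ with all $\alpha_j\le\nu-2$.

Let $\Delta(\eta,z)$ be the determinant of multiplication by $G_{\eta,z}$ in this quotient. It is a real polynomial in $(\eta,z)$, equal to the product of the complex critical values of $G_{\eta,z}$ counted with multiplicity. It is not zero, since $\Delta(0,z)=(1+z^\nu)^{(\nu-1)^m}$. Let $\Delta_*(z)$ be its leading coefficient as a polynomial in $\eta$, and define

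$$\Theta=\Theta(F)=\{z\in\mathbf C;\ \Delta_*(z)=0\}.$$

This set is invariant under conjugation.

The critical points of (4) are $O(|z|)$ as $z\to\infty$ with $\eta$ fixed, and $O(|\eta|^{1/2})$ as $\eta\to\infty$ with $z$ fixed. So $\Delta$ has degree at most $\nu^{m+1}$ in each variable. In particular $|\Theta|\le\nu^{m+1}$, and $\Delta_*$ can be computed by interpolation in $\nu^{O(m)}$ arithmetic operations and comparisons.

Suppose that $|\Theta|\ge2$. Choose $\theta_0$ uniformly from $\Theta$ and put $\kappa=\operatorname{Re}\theta_0$. Then choose $\theta_1,\theta_2$ independently and uniformly from $\Theta\setminus\{\kappa\}$. Independently, take a uniform variable $U$ on $[0,1]$, a standard Cauchy variable $\zeta$ and a fair sign. Let $q_\Theta$ be the density of

$$\kappa\pm|\theta_1-\kappa|^{U}\,|\theta_2-\kappa|^{1-U}e^{\zeta}.\tag{5}$$

Thus $q_\Theta(s)$ is the expectation over $(\theta_0,\theta_1,\theta_2)$ of

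$$\frac{\varphi_{\ell_1,\ell_2}(\log|s-\kappa|)}{2|s-\kappa|},\qquad
\varphi_{\ell_1,\ell_2}(\sigma)=\frac{\arctan(\sigma-\ell_1)-\arctan(\sigma-\ell_2)}{\pi(\ell_2-\ell_1)},\tag{6}$$

where $\ell_i=\log|\theta_i-\kappa|$ and $\varphi_{\ell,\ell}(\sigma)=1/(\pi(1+(\sigma-\ell)^2))$. If $|\Theta|<2$, let $q_\Theta$ be the standard Cauchy density.

Our aim is the inequality $v\le c\operatorname{vol}(S)\,q_\Theta$.

### 2.2 Periods

A holomorphic function is *$K$-valent* if it takes each value at most $K$ times, counted with multiplicity. We use the following published results.

**(F1)** (Hardt 1980) Given a continuous semialgebraic map and finitely many semialgebraic subsets of its domain, the range has a finite semialgebraic partition such that, over each part, the map is semialgebraically trivial compatibly with these subsets.

**(F2)** If $\phi(a,u)$ is semialgebraic and integrable in $u$ for each $a$, then $a\mapsto\int\phi(a,u)\,du$ is definable in the structure $\mathbf R_{\rm an,exp}$ (Comte et al. 2000). This structure is o-minimal (van den Dries and Miller 1994). Hence the members of a definable family of sets have a bounded number of connected components.

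**(F3)** (see Ohmoto and Shiota 2017) The integral of a closed smooth form over a cycle of continuous semialgebraic simplices can be computed by pulling the form back where the simplices are differentiable. The resulting integrals converge absolutely.

**(F4)** (Cartwright's theorem; Hayman 1994, Theorem 2.3) If $f$ is $K$-valent on the unit disc, then

$$\max_{|z|\le r}|f(z)|\le c_K(1-r)^{-2K}\max_{0\le j\le K}|f^{(j)}(0)|\qquad(0<r<1).$$

**(F5)** (Nazarov 1994) Let $f(\xi)=\sum_{j=1}^k c_je^{i\tau_j\xi}$ with real $\tau_j$, and let $E$ be a subset of positive measure of a bounded interval $J$. Then $\sup_J|f|\le(c_0|J|/|E|)^{k-1}\sup_E|f|$, where $c_0$ is an absolute constant.

Let $\mathcal G$ be the affine space of complex polynomials $\sum_jy_j^\nu+(\text{terms of lower degree})$. Let $\mathcal U\subset\mathcal G$ consist of those for which $0$ is not a critical value. This set is connected. For $G\in\mathcal U$, the projective closure of $X_G=\{G=0\}\subset\mathbf C^m$ is smooth and transversal to the hyperplane at infinity. By Ehresmann's theorem the sets $X_G$ form a locally trivial fibration over $\mathcal U$. Put $\mu=\dim H_{m-1}(X_G;\mathbf C)$.

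We call a map $z\mapsto G_z\in\mathcal G$ *admissible* if its coefficients are polynomials in $z$ of degree at most $\nu$. The family (4) is admissible for each $\eta$. Suppose that $G_z\in\mathcal U$ on a disc and that $\gamma(z)\in H_{m-1}(X_{G_z};\mathbf C)$ is locally constant. The function

$$f(z)=\int_{\gamma(z)}\omega,\qquad\omega=y_1\,dy_2\wedge\dots\wedge dy_m,$$

is called a *period*. It is holomorphic (Arnold et al. 1988, Sect. 10). When $m=1$, the cycle is a finite combination of points and $\omega$ is the function $y_1$.

Part (a) of the next lemma is a form of the Varchenko–Khovanskii theorem. We include a proof to make the uniformity clear.

**Lemma 1** *There are an integer $K$ and a finite set $\mathcal X$ of polynomials, depending only on $(m,D)$, with the following properties for every admissible family.*

(a) *A period on a disc is constant or $K$-valent.*

(b) *If $G_z\in\mathcal U$ on a circle, the characteristic polynomial of the monodromy of $H_{m-1}$ along that circle belongs to $\mathcal X$.*

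*Proof* (a) Apply (F1) to the projection of $\{(G,y);G\in\mathcal U,\ G(y)=0\}$ to $\mathcal U$, and let $\mathcal U_i$ be the parts. In one fibre over $\mathcal U_i$, choose semialgebraic cycles forming a basis of $H_{m-1}$, and carry them to the other fibres by the trivialization. We obtain cycles $\gamma_1(G),\dots,\gamma_\mu(G)$ that depend continuously and semialgebraically on $G\in\mathcal U_i$. By (F2) and (F3), the real and imaginary parts of $I_j(G)=\int_{\gamma_j(G)}\omega$ are definable.

Let $f$ be a nonconstant period on a disc $B$. By cell decomposition, $B$ is the union of a bounded number of connected semialgebraic sets $A$, each mapped into one $\mathcal U_i$ by $z\mapsto G_z$. These sets range over finitely many semialgebraic families, whose parameters are $B$ and the coefficients of the admissible family. On each $A$ we have $\gamma(z)=\sum_jc_j\gamma_j(G_z)$ with constants $c_j$, because all these classes are locally constant.

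For $w\in\mathbf C$, the set

$$\{z\in A;f(z)=w\}=\Big\{z\in A;\sum_jc_jI_j(G_z)=w\Big\}$$

therefore belongs to a fixed definable family, in which $c_1,\dots,c_\mu,w$ are further parameters. The set is discrete, so (F2) bounds its cardinality. Thus $f$ takes each value at no more than $K$ points. The same bound holds with multiplicities, since multiple solutions split into simple ones under a small change of $w$.

(b) Divide the circle into its upper and lower closed halves. Let $E_1,E_2$ be the sets $\{(z,y);G_z(y)=0\}$ over these halves, and let $X_1,X_2$ be the fibres over their common endpoints. The four inclusions $X_i\subset E_j$ are homotopy equivalences. The monodromy is a composition of the induced isomorphisms and their inverses. Its conjugacy class is therefore determined by the homeomorphism type of $E_1\cup E_2$ together with these four subsets. The sets form a semialgebraic family as the circle and the coefficients vary, so (F1) leaves only finitely many types. □

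The following consequence of (F4) is of a familiar kind (Roytwarf and Yomdin 1997).

**Lemma 2** *Let $\Omega\subset\mathbf C$ be an open disc or rectangle, $E\subset\Omega$ a compact set, and $I\subset\Omega$ a compact real interval of positive length. There is $c=c(\Omega,E,I,K)$ such that $\sup_E|f|\le c\int_I|f|$ for every $f$ that is constant or $K$-valent on $\Omega$.*

*Proof* Let $\psi$ map the unit disc conformally onto $\Omega$. For $f\ne0$ we may normalize so that $\max_{j\le K}|(f\circ\psi)^{(j)}(0)|=1$. By (F4) the normalized functions are locally uniformly bounded. Hence they form a normal family and are uniformly bounded on $E$. No limit of them is identically zero, so no limit vanishes on all of $I$. It follows that $\int_I|f|$ is bounded below. □

Lemma 2 controls a period at a single scale. The next lemma deals with an arbitrarily long range of scales. Write $TM(\sigma)=M(\sigma+2\pi i)$.

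**Lemma 3** *Let $\chi$ be a polynomial of degree $\mu$ with $\chi(0)\ne0$. There are $c,\delta>0$, depending only on $\chi$, with the following property. Let $b-a\ge4$, and let $M$ be holomorphic on an open vertical strip containing $\{a\le\operatorname{Re}\sigma\le b\}$, with $\chi(T)M=0$. Suppose that $\int_a^b|M(\xi)|\,d\xi\le A$ and that $|M|\le A$ on the segments $a+i[0,2\pi\mu]$ and $b+i[0,2\pi\mu]$. Then*

$$|M(\xi)|\le cA\Big(\frac1{b-a}+e^{-\delta(\xi-a)}+e^{-\delta(b-\xi)}\Big)\qquad(a+1\le\xi\le b-1).$$

*Proof* Let $\lambda$ run over the roots of $\chi$, with multiplicities $\mu_\lambda$. The sequence $k\mapsto M(\sigma+2\pi ik)$ satisfies the linear recurrence with characteristic polynomial $\chi$. Hence

$$M(\sigma+2\pi ik)=\sum_\lambda\lambda^kR_\lambda(\sigma,k),$$

where $R_\lambda(\sigma,\cdot)$ is a polynomial of degree less than $\mu_\lambda$. Its coefficients are fixed linear combinations of the values $M(\sigma+2\pi ij)$, $0\le j<\mu$. Uniqueness of this representation gives $R_\lambda(\sigma+2\pi i,k)=\lambda R_\lambda(\sigma,k+1)$. Therefore

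$$h_\lambda(\sigma,\xi)=R_\lambda\Big(\sigma,\frac{\xi-\sigma}{2\pi i}\Big)$$

satisfies $h_\lambda(\sigma+2\pi i,\xi)=\lambda h_\lambda(\sigma,\xi)$.

By Laurent's theorem, $h_\lambda(\sigma,\xi)=\sum_\beta u_\beta(\xi)e^{\beta\sigma}$, where the sum is over all $\beta$ with $e^{2\pi i\beta}=\lambda$. For any $\sigma_0\in[a,b]$ the coefficients are

$$u_\beta(\xi)=\frac1{2\pi}\int_0^{2\pi}h_\lambda(\sigma_0+i\tau,\xi)\,e^{-\beta(\sigma_0+i\tau)}\,d\tau.\tag{7}$$

Each $u_\beta$ is a polynomial of degree less than $\mu_\lambda$. Summing over $\lambda$, we obtain

$$M(\xi)=\sum_\lambda h_\lambda(\xi,\xi)=\sum_\beta u_\beta(\xi)e^{\beta\xi}.$$

The exponents $\beta$ lie in finitely many cosets of $\mathbf Z$, so $\operatorname{Im}\beta$ is bounded. For $\sigma_0\in\{a,b\}$ and real $\xi$, (7) and the bound on the two segments give

$$|u_\beta(\xi)e^{\beta\xi}|\le cA(1+|\xi-\sigma_0|)^\mu\, e^{(\xi-\sigma_0)\operatorname{Re}\beta}.$$

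Let $2\delta$ be the least nonzero value of $|\operatorname{Re}\beta|$, and let $M_0$ be the sum of the terms with $\operatorname{Re}\beta=0$. Take $\sigma_0=b$ when $\operatorname{Re}\beta>0$ and $\sigma_0=a$ when $\operatorname{Re}\beta<0$. Summing geometric series, we find on $J=[a+1,b-1]$ that

$$|M(\xi)-M_0(\xi)|\le cA\big(e^{-\delta(\xi-a)}+e^{-\delta(b-\xi)}\big).\tag{8}$$

In particular $\int_J|M_0|\le cA$, so $|M_0|\le2cA/|J|$ on at least half of $J$.

Each $\lambda$ contributes at most one exponent to $M_0$. Replacing the functions $\xi^je^{i\tau\xi}$ by divided differences in $\tau$, we see that $M_0$ is a uniform limit on $J$ of sums of at most $\mu$ exponentials with real frequencies. Thus (F5) applies to $M_0$ and gives $\sup_J|M_0|\le cA/|J|$. Since $|J|\ge(b-a)/2$, this and (8) prove the lemma. □

### 2.3 Volumes of sections

For $\eta>0$, put $S_\eta=\{(s,y)\in S;G_{\eta,s}(y)\le0\}$, and let $v_\eta(s)$ be the volume of its section at $s$. The set $\{(s,y);G_{\eta,s}(y)\le0\}$ is compact because $\nu>2D$, and it is contained in $\{F\ne0\}$. Hence $S_\eta$ is open and closed in it. As $\eta\to\infty$ we have $S_\eta\uparrow S$, so $v_\eta(s)\uparrow v(s)$ for every $s$.

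We record two properties.

(i) If $L\subset\mathbf C\setminus\Theta$ is compact, then $G_{\eta,z}\in\mathcal U$ for all $z\in L$ once $\eta$ is large. Indeed, $\Delta(\eta,z)$ divided by its highest power of $\eta$ converges to $\Delta_*(z)$ uniformly on $L$.

(ii) If $G_{\eta,s}\in\mathcal U$ for all $s$ in an open real interval, then $v_\eta$ is the restriction of a period there. Indeed, the section of $S_\eta$ is a compact manifold whose boundary lies in $X_{G_{\eta,s}}$. The union of these boundaries maps to the interval by a proper submersion, so their homology classes are locally constant. By Stokes' theorem, the integral of $\omega$ over the boundary is $v_\eta(s)$.

Property (ii) is the observation used in Theorem 9 of Lairez et al. (2019).

**Lemma 4** *If $s$ is real and the open disc of radius $r>0$ about $s$ does not meet $\Theta$, then*

$$v(s)\le\frac cr\int_{s-r/2}^{s-r/4}v(u)\,du.$$

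*Proof* By (i) and (ii), for large $\eta$ the function $v_\eta$ extends to a period on the disc of radius $3r/4$ about $s$. After rescaling this disc, Lemmas 1(a) and 2 give the inequality for $v_\eta$, with $c$ independent of $\eta$. Let $\eta\to\infty$. □

**Theorem 1** *Suppose that $0<\operatorname{vol}(S)<\infty$. Then $|\Theta|\ge2$, and there is $c=c(m,D)$ such that*

$$v(s)\le c\operatorname{vol}(S)\,q_\Theta(s)$$

*for every real $s$ that is not the real part of a point of $\Theta$.*

*Proof* Write $A=\operatorname{vol}(S)$. We first prove an estimate on annuli. Let $\kappa$ be real and $-\infty\le\ell_1<\ell_2\le\infty$, and suppose that $\{e^{\ell_1}<|z-\kappa|<e^{\ell_2}\}$ does not meet $\Theta$. We claim that

$$e^\sigma v(\kappa\pm e^\sigma)\le cA\Big(\frac1{\ell_2-\ell_1}+e^{-\delta(\sigma-\ell_1)}+e^{-\delta(\ell_2-\sigma)}\Big)\tag{9}$$

for real $\sigma$ with $\ell_1+5\le\sigma\le\ell_2-5$. Terms containing an infinite $\ell_i$ are read as zero. By exhausting the annulus with smaller ones, we may assume that both $\ell_i$ are finite.

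Fix the sign and take $\eta$ large. By (i) and (ii), $v_\eta(\kappa\pm e^\sigma)$ extends to a holomorphic function $f(\sigma)$ on the strip $\ell_1+1<\operatorname{Re}\sigma<\ell_2-1$. The extension is obtained by transporting the boundary cycle. The shift $T$ replaces this cycle by its image under the monodromy. Put $M(\sigma)=e^\sigma f(\sigma)$. Lemma 1(b) and the Cayley–Hamilton theorem give $\chi(T)M=0$ for some $\chi\in\mathcal X$. We have $\chi(0)\ne0$ because the monodromy is invertible.

Let $a=\ell_1+3$ and $b=\ell_2-3$. On the real axis $M\ge0$, and a change of variable shows that $\int_a^bM\le A$. For $\sigma_0\in\{a,b\}$, consider the rectangle

$$|\operatorname{Re}\sigma-\sigma_0|<1,\qquad|\operatorname{Im}\sigma|<2\pi\mu+1.$$

Cover it by a bounded number of discs of radius $1/10$ centred in it. The map $\sigma\mapsto\kappa\pm e^\sigma$ sends each of them injectively into a disc on which $G_{\eta,z}\in\mathcal U$. By Lemma 1(a), $f$ is constant or $K'$-valent on the rectangle, with $K'=K'(m,D)$.

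Apply Lemma 2 with $I=[a,a+1/2]$ or $I=[b-1/2,b]$. Since $|e^\sigma|$ varies by a bounded factor on the rectangle, we get $|M|\le cA$ on $\sigma_0+i[0,2\pi\mu]$. Lemma 3 now gives (9) for $v_\eta$. Its constants depend only on $(m,D)$ because $\mathcal X$ is finite. Letting $\eta\to\infty$ proves the claim.

If $|\Theta|<2$, then $\Theta\subset\{\kappa\}$ for a real $\kappa$, by invariance under conjugation. Taking $\ell_1=-\infty$ and $\ell_2=\infty$ in (9) would give $A=0$. Hence $|\Theta|\ge2$.

Now fix $s$ as in the statement. Choose $\theta_0\in\Theta$ whose real part $\kappa$ is nearest to $s$, and put $\sigma=\log|s-\kappa|$. The open disc of radius $e^\sigma$ about $s$ does not meet $\Theta$, so Lemma 4 gives

$$e^\sigma v(s)\le cA.\tag{10}$$

Let $\Lambda=\{\log|\theta-\kappa|;\theta\in\Theta\setminus\{\kappa\}\}$. Suppose first that $|\sigma-\ell|<5$ for some $\ell\in\Lambda$. Then (10) implies $e^\sigma v(s)\le cA\,\varphi_{\ell,\ell}(\sigma)$.

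Otherwise, apply (9) with the neighbours $\ell_1<\sigma<\ell_2$ of $\sigma$ in $\Lambda\cup\{\pm\infty\}$. When they are nonzero, the three terms in (9) are bounded by constant multiples of

$$\varphi_{\ell_1,\ell_2}(\sigma),\qquad\varphi_{\ell_1,\ell_1}(\sigma),\qquad\varphi_{\ell_2,\ell_2}(\sigma),$$

respectively. Every possible triple $(\theta_0,\theta_1,\theta_2)$ has probability at least $|\Theta|^{-3}\ge\nu^{-3(m+1)}$. In both cases the theorem follows from (6). □

## 3 Algorithm and main theorems

### 3.1 The candidate distribution

We say that the target (2) has *degree at most $D$* if a polynomial $F(t,x,y)$ of degree at most $D$ cuts out a set $S$ that agrees, up to a null set, with

$$\{(t,x,y)\in\mathbf R\times\mathbf R^d\times\mathbf R;\ V(x)<t,\ 0<y<g(x)\}.$$

Every target (2) has a finite degree. For instance, let $g=(g_1/g_2)^{1/k}$, where $g_1\ge0$, $g_2>0$ and $V$ are polynomials and $k$ is a positive integer. Then we can take

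$$F=y\,(y^kg_2-g_1)\,(t-V).\tag{11}$$

The input of the algorithm is $g$, $V$ and $F$. It simulates the distribution $\Pi$ on $\mathbf R^{1+d}$ with density

$$\bar p(t,x)=Z^{-1}e^{-t}g(x)1_{\{V(x)<t\}}.$$

Under $\Pi$, the variable $x$ has density $p$, and $t-V(x)$ is an independent standard exponential variable.

Write $x_0=t$ and $\bar x=(x_0,\dots,x_d)$. For $0\le k\le d$, let $F_k$ be the polynomial obtained from $F$ by fixing $x_0,\dots,x_{k-1}$. We apply Sect. 2.1 to $F_k$ with $z=x_k$ and $m=d+1-k$, and put $\Theta_k=\Theta(F_k)$. A candidate is generated as follows.

1. Choose $\theta$ uniformly from $\Theta_0$, and let $x_0$ be $\operatorname{Re}\theta$ plus a standard Cauchy variable.
2. For $k=1,\dots,d$, compute $\Theta_k$ from $x_0,\dots,x_{k-1}$ and draw $x_k$ from $q_{\Theta_k}$.

We show below that $\Theta_0$ is not empty. If $q_0$ is the density in the first step, the candidate has the explicit positive density

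$$q(\bar x)=q_0(x_0)\prod_{k=1}^dq_{\Theta_k}(x_k).$$

Drawing and evaluating a candidate takes $(2D+2)^{O(d)}$ elementary operations on real numbers, together with the roots of $d+1$ univariate polynomials. No integral is computed and no parameter is tuned.

**Theorem 2** *For all $d,D\ge1$ there is a constant $C=C(d,D)$ such that, for every target (2) of degree at most $D$,*

$$\bar p\le Cq\quad\text{almost everywhere.}$$

*Proof* Let $v_k(x_0,\dots,x_k)$ be the volume of the section of $S$ at the indicated coordinates. By Tonelli's theorem,

$$v_{k-1}=\int v_k\,dx_k,\qquad Z=\int e^{-t}v_0(t)\,dt,\qquad\bar p=Z^{-1}e^{-t}v_d\ \text{ a.e.}$$

We first bound the marginal density of $t$. The function $v_0$ agrees almost everywhere with the nondecreasing function $t\mapsto\int_{\{V<t\}}g$. Hence, for almost every $t$,

$$e^{-t}v_0(t)\le\int_t^\infty e^{-u}v_0(u)\,du\le Z.\tag{12}$$

If the open disc of radius $r$ about $t$ does not meet $\Theta_0$, Lemma 4 gives

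$$e^{-t}v_0(t)\le\frac{ce^{-t}}r\int_{t-r/2}^{t-r/4}v_0(u)\,du\le\frac{c\,e^{-r/4}}r\,Z.\tag{13}$$

If $\Theta_0$ were empty, letting $r\to\infty$ would give $Z=0$. So we can take $r=\min_{\theta\in\Theta_0}|t-\operatorname{Re}\theta|$. Using (12) when $r\le1$ and (13) when $r>1$, we obtain

$$e^{-t}v_0(t)\le\frac{cZ}{1+r^2}\le cZ\,q_0(t)\quad\text{a.e.}\tag{14}$$

Now let $1\le k\le d$. For almost every $\bar x$, the value $v_{k-1}$ is finite and $x_k$ is not the real part of a point of $\Theta_k$. The section of $S$ at $(x_0,\dots,x_{k-1})$ is cut out by $F_k$ and has volume $v_{k-1}$. If this volume is positive, Theorem 1 gives

$$v_k\le c\,v_{k-1}\,q_{\Theta_k}(x_k).\tag{15}$$

If it is zero, the section is empty because it is open, and (15) holds trivially.

The constant in (15) does not depend on $x_0,\dots,x_{k-1}$, since these values enter only through the coefficients of $F_k$. Combining (14) with (15) for $k=1,\dots,d$ proves the theorem. □

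### 3.2 The Metropolis–Hastings chain

Put $w=\bar p/q$ and fix $N\ge1$. We use the multiple-try independence sampler (Liu 2001). From the state $\bar x$, draw independent candidates $Y_1,\dots,Y_N$ from $q$, and put $W=\sum_iw(Y_i)$. If $W=0$, stay at $\bar x$. Otherwise select $Y_j$ with probability $w(Y_j)/W$, and accept it with probability

$$\min\Big\{1,\frac{W}{W-w(Y_j)+w(\bar x)}\Big\}.$$

The unknown constant $Z$ cancels. For $N=1$ this is the ordinary Metropolis–Hastings algorithm with candidate density $q$.

Let $P$ be the transition kernel. We take as the state space the set $E=\{0<w\le C\}$. By Theorem 2 it has full $\Pi$-measure, and the chain does not leave it. We write $\|\cdot\|$ for the supremum of the absolute value of a signed measure over Borel sets.

**Theorem 3** *Let the target (2) have degree at most $D$, and put $\rho=(C-1)/(C+N-1)$ with $C=C(d,D)$. From every $\bar x\in E$, the probability of acceptance is at least $1-\rho$, and*

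$$\|P^n(\bar x,\cdot)-\Pi\|\le\rho^n\qquad(n\ge1).$$

*For every $f\in L^2(\Pi)$, the ergodic averages satisfy a central limit theorem with asymptotic variance at most*

$$\Big(1+\frac{2(C-1)}N\Big)\operatorname{Var}_\Pi(f).$$

*Proof* Given Theorem 2, the argument is standard (Mengersen and Tweedie 1996; Yang and Liu 2023). Let $W'=\sum_{i=2}^Nw(Y_i)$, so that $\mathbf E[W']=N-1$. The density of an accepted move from $\bar x$ to $\bar y$ is

$$N\bar p(\bar y)\,\mathbf E\Big[\frac1{\max\{w(\bar x),w(\bar y)\}+W'}\Big].$$

This expression shows that $P$ is reversible with respect to $\Pi$. By Jensen's inequality it is at least $N\bar p(\bar y)/(C+N-1)$ for $\bar x,\bar y\in E$. This gives the bound on the acceptance probability, and also

$$P(\bar x,\cdot)\ge(1-\rho)\Pi.\tag{16}$$

Thus $P=(1-\rho)\Pi+\rho R$, where $R$ is a Markov kernel that preserves $\Pi$. It follows that $P^n-\Pi=\rho^n(R^n-\Pi)$, which proves the total variation bound.

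It also follows that $P$ has norm at most $\rho$ on the centred functions in $L^2(\Pi)$. The central limit theorem then holds by Kipnis and Varadhan (1986), with asymptotic variance at most $\operatorname{Var}_\Pi(f)(1+\rho)/(1-\rho)$. By (16) it holds from every starting point in $E$. □

The user does not need to supply a starting point. A draw from $q$ has positive weight with probability at least $1/C$, and the first such draw lies in $E$ almost surely. The candidates also estimate the normalizing constant: the computable weight $Zw(Y_1)$ has mean $Z$ and variance at most $(C-1)Z^2$.

### 3.3 Blockwise updates

In a large dimension, one would apply the algorithm to small blocks of coordinates. The coordinates outside a block enter its conditional density as coefficients, so the uniformity in Theorem 2 is what is needed to compare the result with the Gibbs sampler. For general comparisons of this type, see Qin et al. (2025).

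Let $p$ be a density on $\mathbf R^{d'}$, and let $P_{\rm G}$ be a random-scan Gibbs sampler with blocks of size at most $d$. Suppose that almost every conditional density of every block has the form (2) with degree at most $D$. Suppose also that $g$, $V$ and $F$ depend measurably on the other coordinates.

Define $P_{\rm M}$ by replacing each exact block update with three operations: draw $t$ as $V$ plus a standard exponential variable, make one transition of Sect. 3.2, and discard $t$. For a kernel $P$ reversible with respect to $p$, put

$$\operatorname{gap}(P)=\inf_f\frac{\langle f,(I-P)f\rangle_p}{\operatorname{Var}_p(f)}.$$

We choose $C(d,D)$ nondecreasing in $d$.

**Theorem 4** *Under these assumptions, for every $d'$,*

$$\operatorname{gap}(P_{\rm M})\ge\frac N{C(d,D)+N-1}\operatorname{gap}(P_{\rm G}).$$

*Proof* Since $t$ is drawn from its conditional distribution, each block update of $P_{\rm M}$ is reversible with respect to the conditional density of the block. Integrating (16) over $t$ and averaging over the blocks gives $P_{\rm M}(x,\cdot)\ge(1-\rho)P_{\rm G}(x,\cdot)$ for $p$-almost every $x$. The claim follows from the identity

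$$\langle f,(I-P)f\rangle_p=\frac12\iint(f(y)-f(x))^2\,P(x,dy)\,p(x)\,dx.\qquad\square$$

## 4 Calculation

To apply Theorem 3, it suffices to check integrability and calculate a degree. We do this with (11) for several families. No simulations are reported.

*Example 1* (*Non-symmetric heavy tails*) The density $p\propto\prod_{i=1}^d(1+x_i^2)^{-1}$ is Example 2 of Kamatani (2009). When $d\ge2$ it satisfies neither his gradient condition nor (1). Here

$$F=ty\Big(y\prod_{i=1}^d(1+x_i^2)-1\Big),$$

so $D=2d+3$. The same constant $C(d,2d+3)$ serves for every invertible affine image of this density. His Example 4, $p\propto(x_1^4+x_2^2+1)^{-3}$, has degree at most $15$.

*Example 2* (*Curved ridges and separated modes*) Let $A$ and $B$ be polynomials of degree at most $k$, with $A$ nonconstant, and let

$$p(x_1,x_2)\propto\frac1{\big(1+A(x_1)^2\big)\big(\varepsilon^2+(x_2-B(x_1))^2\big)},\qquad\varepsilon>0.$$

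The mass lies along the curve $x_2=B(x_1)$, in a band of vertical width of order $\varepsilon$. Taking $A(x_1)=L(x_1^2-1)$ with large $L$ produces two well separated modes. The degree is at most $4k+3$, so one rate holds for all $A$, $B$ and $\varepsilon$.

*Example 3* (*Nonlinear regression*) Let the observations $\xi_1,\dots,\xi_n$ be independent and normal, with means $f_i(x)$ and known variance $\tau^2$. Suppose that the $f_i$ are polynomials of degree at most $k\ge1$ in $x\in\mathbf R^d$. Give the coordinates of $x$ independent Cauchy priors with any locations and scales. Then

$$V(x)=\frac1{2\tau^2}\sum_{i=1}^n(\xi_i-f_i(x))^2$$

has degree at most $2k$, and the posterior has degree at most $2d+2k+2$. The rate (3) is therefore independent of $n$, of $\tau$, of the data and of the coefficients of the $f_i$.

Identifiability is not required, so matrix factorizations and networks with polynomial activations are included. For blocks of size $d_0$, the conditional densities have degree at most $2d_0+2k+2$. The constant in Theorem 4 is then also independent of the number of parameters.

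*Example 4* (*The role of $U$*) Consider the density proportional to $(s^2+\varepsilon^2)^{-1/2}(1+s^2)^{-1}$ on the line, with small $\varepsilon>0$. Its singularities are $\pm i\varepsilon$ and $\pm i$, and none of them is real. The mass of $\log|s|$ is spread almost evenly over $[\log\varepsilon,0]$. Formula (5) reproduces this range with $\theta_1=i\varepsilon$ and $\theta_2=i$. If we built (5) from these four points but always took $\theta_1=\theta_2$, the ratio of the target to the candidate density at $|s|=\sqrt\varepsilon$ would be of order $\log(1/\varepsilon)$.

## 5 Conclusion

For the targets (2), integrability alone suffices for uniform ergodicity of one explicit Metropolis–Hastings algorithm, and the rate is bounded in terms of the dimension and the degree. Tails, asymmetry, curvature and the separation of modes do not enter the bound.

The result has clear limits. The algorithm needs a formula for the target, and irrational exponents are in general not covered. We count exact operations on real numbers and have not analysed rounding errors. We also have no explicit bound on $C(d,D)$.

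A total cost polynomial in $d$ is not to be expected for this class. For an integer vector $a$, the choice $g=1$ and $V=L\{\sum_i(x_i^2-1)^2+(a^Tx)^2\}$ has degree at most $6$. As $L$ grows, this target concentrates on the solutions of the NP-complete partition problem whenever there are any.

It would be useful to know whether $C(d,D)$ is polynomial in $D$ for fixed $d$. This would give bounds polynomial in the sample size for regression with Student errors, where the degree grows with the number of observations.
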